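# Sampling Equal-Mass Intervals up to the Critical Atom Size

Claude

*Autonomous unpublished manuscript*

Category: Technique

| Method | Atom bound allowed | Samples |
|---|---|---|
| Theorem 5.5 of [1] ($\varepsilon=1/20$) | $a=1/100$ | $O(v\ln(v/\delta))$ |
| Equal blocks, classical analysis | $a<\varepsilon$ | $O(v\ln(v/\delta)/(\varepsilon-a)^2)$ |
| Uniform estimation, from [3, 7, 8] | $a<a_c$ | $O(v\ln(v/\delta)/\gamma^2)$ |
| This paper | $a<a_c$ | $\Theta\big(v\big(\sqrt{\ln(v/\delta)}-\sqrt{\ln\min\{v,a_c/\gamma\}}\big)^2/\gamma^2\big)$ |

Table 1. Cutting the line into $v$ intervals of probability $(1\pm\varepsilon)/v$, with failure probability $\delta$, when no value has probability above $a/v$. Here $a_c=\varepsilon v/(v-1)$, $\gamma=a_c-a$, $\varepsilon\le1/20$ and $\delta\le1/10$.

**Abstract—** A colormap uses its $v$ colors evenly when it cuts the data range into $v$ intervals of probability $(1\pm\varepsilon)/v$ each. Repeated values obstruct this, since a value cannot be shared between two colors. We determine how many independent samples are needed when every value has probability at most $a/v$, for all $v\ge2$, $\varepsilon\le1/20$ and failure probabilities $\delta\le1/10$. A finite sample suffices exactly when $a<a_c=\varepsilon v/(v-1)$. With $\gamma=a_c-a$, the optimal sample size is within absolute constant factors of
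$$\frac{v}{\gamma^2}\Big(\sqrt{\ln(v/\delta)}-\sqrt{\ln\min\{v,a_c/\gamma\}}\Big)^2 .$$
The leading constant is 2 when $v\to\infty$, $\varepsilon\to0$ and the difference of the two logarithms diverges. For fixed $\delta$ and $\gamma\le a_c/v$, our bound improves on uniform estimation by a factor of order $\ln^2v$.

## 1 Introduction

> …where the joint is, not breaking any part as a bad carver might.
> — Plato, *Phaedrus* (trans. Jowett)

A default colormap should spend its colors where the data lie, and it should be cheap to compute. The report [1] meets both demands by sorting a random sample and cutting it into equal blocks. Its main theorem (Theorem 5.5) states that $O(v\ln(v/\delta))$ samples give $v$ intervals of probability $(1\pm1/20)/v$, provided that no value has probability above $1/(100v)$.

Some such hypothesis is unavoidable. Quantized and contoured data contain repeated values, or *atoms*, and a cut must pass on one side of each. We ask how large the atoms may be, and how many samples they cost.

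Suppose the atoms leave a slack of $\gamma/v$. The natural plan is to estimate each candidate interval to that accuracy, and to pay a factor $\ln v$ for a union bound. For small slack this plan is wasteful. Only a few intervals then need to absorb an extra atom, and there are many places to do so. An algorithm can wait for a place where the sample is unusually favorable. For fixed $\delta$, this freedom moves $\ln v$ from the numerator of the sample size to its denominator.

For $\varepsilon\le1/20$ and $\delta\le1/10$, we contribute the following.

- We give an algorithm that partitions the whole line under the weakest possible bound on the atoms. At the accuracy of [1], the bound $1/(100v)$ can be replaced by any number below $1/(20(v-1))$, with a sample size that depends on the slack.
- We prove a lower bound for all algorithms that matches it up to absolute constants, jointly in $v$, $\varepsilon$, $\delta$ and the atom bound.
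- We determine the leading constant in the limit stated in the abstract.

Section 2 reviews earlier work, and Section 3 fixes notation and tools. Section 4 presents the algorithm, and Section 5 proves both bounds. Section 6 works out special cases, and Section 7 concludes.

## 2 Related Work

For continuous distributions, the probabilities between order statistics have a known, distribution-free law. This goes back to Wilks [12] and Tukey [11], and Xu [14] recently obtained an analogue for optimal transport cells under a no-ties assumption. Chaudhuri, Motwani and Narasayya [5] analyze sampling for equi-depth histograms. Yang, Harsh and Solomonik [15] prove that one round of sampling needs $\Omega(v\log v)$ keys for constant imbalance, in a comparison model with distinct keys.

Partitioning a *known* sequence of weights is also well studied [9]. Bárány and Grinberg [3] show that a sequence of numbers in $[0,a]$ can be cut into $v$ blocks whose sums differ by at most $a$. Each sum is then within $(1-1/v)a$ of the average, so the existence of a good partition for $a\le a_c$ is due to them. One can combine their theorem with relative approximations for intervals [7, 8] and return the best empirical partition. This uses $O(v\ln(v/\delta)/\gamma^2)$ samples, and it is the best bound for all $a<a_c$ that we can extract from earlier work.

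We borrow three further ideas. Two monotone paths can be joined where a step of one is nested in a step of the other, as in [2]. Identification becomes cheaper when many answers are correct, as in pure exploration [6]. Our lower bound uses the standard change of measure by Rényi divergence; see for example [10].

## 3 Background

As in [1], the data form a finitely supported distribution $\mathscr D$ on $\mathbb R$, accessed through independent samples. The *mass* of a set is $v$ times its probability, so the total mass is $v$. A partition of $\mathbb R$ into $v$ intervals is *balanced* if every interval has mass in $[1-\varepsilon,1+\varepsilon]$. Unlike [1], we leave no value uncovered, and our lower bounds refer to this requirement.

Throughout, $v\ge2$, $0<\varepsilon\le1/20$, $0<\delta\le1/10$ and $a>0$. Let $s^*$ be the least $s$ such that some randomized algorithm, given $s$ samples, returns a balanced partition with probability at least $1-\delta$ whenever all values have mass at most $a$. Put
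$$\kappa=\frac{\varepsilon}{v-1},\qquad a_c=\varepsilon+\kappa\le2\varepsilon,\qquad \gamma=a_c-a .$$
When $\gamma>0$, also put
$$L=\ln\frac v\delta,\qquad M=\ln\min\Big\{v,\frac{a_c}\gamma\Big\},\qquad J=L-M,\qquad \Delta=\sqrt L-\sqrt M .$$
Then $J\ge\ln(1/\delta)>2$, and
$$\frac{\sqrt L}{2(1+M)}\le\frac{J}{2\sqrt L}\le\Delta\le\frac J{\sqrt L}.\tag{1}$$

We write $\Gamma_k$ for a sum of $k$ independent unit exponentials, $\Phi$ for the standard normal distribution function, and $z(p)=\Phi^{-1}(1-p)$. For $0<t\le1$ and Poisson $N$, the Chernoff bounds give
$$\Pr[|\Gamma_k/k-1|>t]\le2e^{-kt^2/4},\qquad \Pr[N>(1+t)\mathbf EN]\le e^{-t^2\mathbf EN/3}.$$
We also use two known results.

**Theorem 3.1** ([1, Theorem 5.2]). *With $O(\tau^{-1}\ln(1/(\tau\delta)))$ samples and probability at least $1-\delta$, the procedure* `find-important` *returns a set that contains every value of probability above $\tau$ and no value of probability below $\tau/8$.*

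**Theorem 3.2** (Caffarelli [4], one-dimensional case). *Suppose a density $e^{-V}$ on an interval satisfies $V''\ge\sigma^{-2}$. Then the increasing map that carries the standard normal law to it is $\sigma$-Lipschitz.*

Finally, we record the classical analysis of equal blocks. Draw $vb-1$ samples and cut just after every $b$th order statistic. Generate the samples from uniform variables by the quantile transform. Each interval then has mass within $a$ of $vQ$, where $Q\sim\mathrm{Beta}(b,(v-1)b)$ is the corresponding uniform spacing. The binomial Chernoff bound gives $\Pr[|vQ-1|>t]\le2e^{-bt^2/(2+2t)}$. Hence
$$s^*\le v\Big\lceil\frac{2(1+\varepsilon)\ln(2v/\delta)}{(\varepsilon-a)^2}\Big\rceil\qquad\text{if }a<\varepsilon.\tag{2}$$

## 4 Mapping Samples to Cuts

The algorithm makes two scans. The *long scan* moves upward and makes intervals that are safely light enough, while trying to make them heavy. The *short scan* moves downward and does the opposite. The two sequences of cuts are then joined where they cross.

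Fix $\eta\in(0,1/2]$ and set
$$\beta=\frac{\delta}{20v},\qquad h=\frac{40Je^{-M}}{\eta},\qquad T=z(\beta)+z(e^{-h}),\qquad b=\Big\lceil\Big(\frac{\max\{T,\Delta\}}{(1-2\varepsilon)(1-\eta)\gamma}\Big)^2\Big\rceil .$$
Define rates $n_1,n_2$ by
$$\Pr[\Gamma_b/n_1>1+\varepsilon-a]=\beta=\Pr[\Gamma_b/n_2<1-\varepsilon],\tag{3}$$
and let $b'=\lceil(1+\varepsilon/4)n_1\rceil$. A *cut* lies just before a real number, just after one, or at $\pm\infty$. Cuts are ordered in the obvious way.

`scan-and-splice`$(v,\varepsilon,\delta,a,\eta)$
Inputs: the parameters above and sample access to $\mathscr D$
Output: a partition of $\mathbb R$ into $v$ intervals

1. Run `find-important` with $\tau=\varepsilon/(2v)$ and failure probability $\delta/4$. Call the returned values *prominent*.
2. Draw $\lceil(1+3\varepsilon)bv\rceil$ fresh samples. Independently draw Poisson variables $N_1,N_2$ with means $n_1v,n_2v$. If either exceeds the number of fresh samples, return any partition.
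3. (Long scan.) Move upward through the values that are prominent or occur among the first $N_1$ samples. Count how many of those samples have been passed since the last cut. Cut just before a prominent value if the count is at least $b$. Cut just after any value that brings the count to at least $b'$. Call the first $v-1$ cuts $F_1,\dots,F_{v-1}$, with $+\infty$ for missing ones.
4. (Short scan.) Move downward through the values among the first $N_2$ samples. Cut just below any value that brings the count since the last cut to at least $b$. Call the first $v-1$ cuts $S_{v-1},\dots,S_1$, with $-\infty$ for missing ones.
5. (Splice.) Put $F_0=S_0=-\infty$ and $F_v=S_v=+\infty$. Let $i\ge1$ be the least index with $F_i\ge S_i$. Return the cuts $F_0,\dots,F_{i-1},S_i,\dots,S_v$.

Given the parameters, the running time is dominated by sorting the samples.

## 5 Atoms and the Optimal Sample Size

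**Theorem 5.1.** *Let $v\ge2$, $0<\varepsilon\le1/20$ and $0<\delta\le1/10$.*

1. *If $0<a<a_c$, then $s^*=\Theta(v\Delta^2/\gamma^2)$, with absolute implied constants.*
2. *Along any sequence of such parameters with $v\to\infty$, $\varepsilon\to0$ and $J\to\infty$, we have $s^*=(2+o(1))\,v\Delta^2/\gamma^2$.*
3. *If $a\ge a_c$, then $s^*=\infty$.*

The condition $J\to\infty$ holds if $\delta\to0$ or if $\gamma v/\varepsilon\to\infty$. Part 3 follows from part 1 by letting $\gamma\to0$, since $s^*$ is nondecreasing in $a$. We prove the upper bounds in Section 5.1 and the lower bounds in Section 5.2.

### 5.1 Finding balanced intervals

**Theorem 5.2.** *There is an absolute constant $R_0$ such that, if $a_c/\gamma\ge R_0$, then* `scan-and-splice` *returns a balanced partition with probability at least $1-\delta$.*

*Proof.* Put $\omega=\varepsilon/100$ and $g=\varepsilon/20$. Take $R_0\ge200$, so that $\gamma\le\omega$ and $a\ge0.99\varepsilon$. With $R=a_c/\gamma$, inequality (1) gives
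$$b\ge\frac{\Delta^2}{\gamma^2}\ge\frac{R^2}{16(1+\ln R)^2}\cdot\frac L{\varepsilon^2}.\tag{4}$$
Thus $b\varepsilon^2/L$ exceeds any required absolute constant once $R_0$ is large.

Fix a successful outcome of step 1. Prominent values then have mass at least $\varepsilon/16$, and all other values have mass at most $\varepsilon/2$.

*Poisson description.* Lay out the values in order on $[0,v]$, each as a segment whose length is its mass. Call the endpoints of these segments *boundaries*. Ignoring the truncation in step 2, the two scans see Poisson processes of rates $n_1$ and $n_2$. We analyze them separately and need no independence between them.

Extend the line in both directions by fictitious non-prominent values of mass $\varepsilon/2$, and extend the processes as well. Each scan then completes $v-1$ steps. The positions of the actual cuts are those of the extended scan, truncated to $[0,v]$.

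Each cut position is a stopping time, because prominence was decided in advance. The process beyond it is therefore fresh. Within a step, measure offsets from the previous cut. Let $m$ be the mass of the interval made, and let $G$ be the offset of the $b$th point. In the long scan, let $G'$ be the offset of the $b'$th point. Define
$$\begin{aligned}&\text{long scan:}&Y&=G-(1-\kappa),&X&=m-(1-\kappa);\\&\text{short scan:}&Y&=1-\varepsilon+\gamma-G,&X&=1+\kappa-m.\end{aligned}$$
Within a scan, the variables $Y$ are identically distributed, and each is independent of the past. Since $\varepsilon-a=\gamma-\kappa$, equation (3) says that $\Pr[Y>\gamma]=\beta$ in both scans.

Call a step *typical* if $-\omega\le Y\le\gamma$ and, in the long scan, $1+\varepsilon/8\le G'\le1+\varepsilon/2$. For each step we will find a number $d\in[-\infty,\infty)$, determined by the past, such that a typical step satisfies
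$$X\ge\tilde X:=\begin{cases}g&\text{if }Y>-d,\\ \min\{g,-d\}&\text{otherwise.}\end{cases}\tag{5}$$

*A typical long step.* The step ends at the first boundary that is at least $G'$, or that is at least $G$ and starts a prominent value. If the last value included is prominent, it starts before $G$. Otherwise it starts before $G'$. Hence
$$1-\kappa-\omega\le m\le\max\{G+a,\;G'+\varepsilon/2\}\le1+\varepsilon.\tag{6}$$
Let $x$ be the least offset, at least $1-\kappa-\omega$, at which a prominent value starts, with $x=\infty$ if there is none. Put $d=1-\kappa-x\le\omega$.

If $m\ge G'$, then $X\ge g$. Otherwise a prominent value starts at $m\ge G$, so $m\ge x$ and $X\ge-d$. If in addition $Y>-d$, then $G>x$, so the step passes the prominent value at $x$. In that case $X\ge\varepsilon/16-\omega\ge g$. This proves (5).

*A typical short step.* The step ends at the first boundary that is at least $G$. Hence
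$$1-\varepsilon\le m\le G+a\le1+\kappa+\omega.\tag{7}$$
Let $x$ be the largest boundary offset not exceeding $1-\varepsilon+\gamma+\omega$. Put $d=x-(1-\varepsilon+\gamma)\le\omega$. The next boundary exceeds $G$, so $m\le x+a$, which says that $X\ge-d$. If $Y>-d$, then $G<x$, so $m\le x$ and $X\ge a-\omega\ge g$. This proves (5).

*The good event.* By Lemma 5.3 below, the probability that some step is atypical or that step 2 gives up is at most $5(v-1)\beta+2\beta\le\delta/4$. By Lemma 5.4 below, each scan has $\sum\tilde X\ge0$ except with probability $\delta^5$. Including step 1, the total failure probability is less than $\delta$. Assume that none of these failures occurs.

Then $\sum X\ge0$ in both scans. The $v-1$ long steps have total mass at least $v-1-\varepsilon$, and the $v-1$ short steps have total mass at most $v-1+\varepsilon$. In particular, the short scan does not run out of values. Together with (6) and (7), this shows that

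- all $v$ intervals $(F_{j-1},F_j)$ have mass at most $1+\varepsilon$, and
- all $v$ intervals $(S_{j-1},S_j)$ have mass at least $1-\varepsilon$.

Moreover, every completed step of either scan has mass in $[1-\varepsilon,1+\varepsilon]$. For $v\ge3$ this follows from (6), (7) and $\kappa+\omega\le\varepsilon$. For $v=2$ each scan has one step, and the missing inequality is $X\ge0$.

*The splice.* For $1\le j<i$ we have $F_j<S_j$, so $F_j$ is finite. Thus every output interval other than $(F_{i-1},S_i)$ is a completed step. Since $F_{i-1}\le S_{i-1}$ and $S_i\le F_i$, the remaining interval satisfies
$$(S_{i-1},S_i)\subseteq(F_{i-1},S_i)\subseteq(F_{i-1},F_i).$$
Its mass is therefore in $[1-\varepsilon,1+\varepsilon]$ too. □

The next two lemmas use the setting and notation of this proof.

**Lemma 5.3.** *If $R_0$ is large enough, a long step is atypical with probability at most $3\beta$, and a short step with probability at most $2\beta$. Step 2 gives up with probability at most $2\beta$. In both scans, $\Pr[Y\le\eta\gamma]\le e^{-h}$.*

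*Proof.* By (4) and the Chernoff bound, $\Gamma_b$ lies in $(1\pm\varepsilon/1000)b$ with probability greater than $1-\beta$. The two quantiles in (3), namely $q_1=(1+\varepsilon-a)n_1$ and $q_2=(1-\varepsilon)n_2$, therefore lie in this range. It follows that
$$(1-1.1\varepsilon)b\le n_1,n_2\le(1+2\varepsilon)b,$$
and that $|Y-\gamma|\le\omega$ except with probability $\beta$.

By (4) and the Chernoff bounds again, each of the events $G'\notin[1+\varepsilon/8,1+\varepsilon/2]$, $N_1>(1+3\varepsilon)bv$ and $N_2>(1+3\varepsilon)bv$ has probability at most $\beta$. Since $\Pr[Y>\gamma]=\beta$, all claims but the last follow.

For the last claim we use the cube-root transform of Wilson and Hilferty [13]. The density of $\Gamma_b^{1/3}$ is proportional to $e^{-V(t)}$, where $V(t)=t^3-(3b-1)\ln t$. By the AM–GM inequality,
$$V''(t)=3t+3t+(3b-1)/t^2\ge9(b-1/3)^{1/3}.$$
Let $f(x)=\Phi^{-1}(\Pr[\Gamma_b\le x])$. For $0<x<y$, Theorem 3.2 gives
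$$f(y)-f(x)\ge3(b-1/3)^{1/6}(y^{1/3}-x^{1/3})\ge(b-1/3)^{1/6}\,\frac{y-x}{y^{2/3}}.$$
For the long scan take $y=q_1$ and $x=q_1-(1-\eta)\gamma n_1$. For the short scan take $x=q_2$ and $y=q_2+(1-\eta)\gamma n_2$. In both cases $y\le(1+\varepsilon/10)b$. Since $b\ge1/\varepsilon$, we obtain
$$f(y)-f(x)\ge(1-2\varepsilon)(1-\eta)\gamma\sqrt b\ge T.$$

In the long scan $f(y)=z(\beta)$, so $\Pr[Y\le\eta\gamma]=\Phi(f(x))\le e^{-h}$. In the short scan $f(x)=-z(\beta)$, so $\Pr[Y\le\eta\gamma]=1-\Phi(f(y))\le e^{-h}$. □

The next lemma shows that the rare gains of size $g$ pay for the many small losses, however the atoms are arranged.

**Lemma 5.4.** *In either scan, the sum of $\tilde X$ over the $v-1$ steps is negative with probability at most $\delta^5$.*

*Proof.* Put $w=\eta\gamma$ and $\lambda=h/(4\gamma)$. We have $h\ge160e^{-M}\ge\max\{160/v,\,80\gamma/\varepsilon\}$. Since $g-w\ge\varepsilon/25$, it follows that $e^{-\lambda(g-w)}\le e^{-0.8}<1/2$.

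The density of $Y$ is log-concave, so $\Psi(t)=-\ln\Pr[Y\le t]$ is convex. Lemma 5.3 gives $\Psi(w)\ge h$, while $\Psi(\gamma)\le2\beta\le h/2$. For $t<w$, convexity yields
$$\Psi(t)\ge(w-t)\frac{\Psi(w)-\Psi(\gamma)}{\gamma-w}\ge2\lambda(w-t).\tag{8}$$

Condition on the past, which fixes $d$. We claim that $\mathbf E\,e^{-\lambda(\tilde X-w)}\le1$. If $d\le-w$, this holds because $\tilde X\ge w$. Otherwise put $y=e^{-\lambda(d+w)}<1$. By (8), $p=\Pr[Y\le-d]$ is at most $y^2$. Hence
$$\mathbf E\,e^{-\lambda(\tilde X-w)}\le\frac py+\frac{1-p}2\le y+\frac{1-y^2}2\le1 .$$
Iterating over the steps and applying Markov's inequality,
$$\Pr\Big[\sum\tilde X<0\Big]\le e^{-(v-1)\lambda w}=e^{-10J(v-1)e^{-M}}\le e^{-5J}\le\delta^5.\qquad\square$$

*Proof of the upper bounds in Theorem 5.1.* Suppose first that $a_c/\gamma\ge R_0$. Step 1 uses $O(\varepsilon\ln(1/\varepsilon))\cdot vL/\varepsilon^2$ samples. By (4), this is $O(v\Delta^2/\gamma^2)$, and it is $o(v\Delta^2/\gamma^2)$ as $\varepsilon\to0$. By Claim 5.5 below, step 2 with $\eta=1/2$ uses $O(v\Delta^2/\gamma^2)$ samples.

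If $a_c/\gamma<R_0$, increase $a$ to $a_c(1-1/R_0)$ and apply the previous case. This uses $O(vL/\gamma^2)$ samples, and $L=O(\Delta^2)$ by (1). The upper bound in part 1 follows.

For part 2, pass to a subsequence on which $a_c/\gamma$ is bounded or tends to infinity. If it is bounded, then $\varepsilon-a=\gamma-a_c/v\sim\gamma$ and $\Delta^2\sim L$, so (2) suffices. Otherwise $M\to\infty$, and Claim 5.5 gives $s^*\le(2+o(1))(1-\eta)^{-2}v\Delta^2/\gamma^2$ for every fixed $\eta$. Let $\eta\to0$. □

**Claim 5.5.** *For fixed $\eta$, we have $T\le O(\Delta)$. If $J\to\infty$ and $M\to\infty$, then $T\le(\sqrt2+o(1))\Delta$.*

*Proof.* Put $x=\ln(40J/\eta)$, so that $\ln(1/h)=M-x$. Note that $x=O(J)$, and that $x=o(J)$ if $J\to\infty$.

Suppose that $h\le1/2$. The function $t\mapsto z(e^{-t^2/2})$ has derivative $t(1-\Phi(z))/\Phi'(z)$, evaluated at $z=z(e^{-t^2/2})$. By the asymptotics of Mills' ratio, this derivative is bounded for $t\ge\sqrt{2\ln2}$ and tends to 1. Since $z(e^{-h})\le-z(h)$ and $\beta\le h$,
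$$T\le z(\beta)-z(h)\le\sqrt2\,\vartheta(h)\,\frac{J+x+\ln20}{\sqrt{L+\ln20}+\sqrt{M-x}},$$
where $\vartheta$ is bounded and $\vartheta(h)\to1$ as $h\to0$. The fraction is $O(\Delta)$ by (1). If $J\to\infty$, it is at most $(1+o(1))\Delta$, because $\sqrt{M-x}\ge\sqrt M-\sqrt x$ and $x=o(L)$.

Suppose instead that $h$ is bounded below by a positive constant. Then $M\le x+O(1)$. So $\Delta=\Theta(\sqrt L)$, and $\Delta\sim\sqrt L$ if $J\to\infty$. From $z(p)\le\sqrt{2\ln(1/p)}$ we get
$$T\le\sqrt{2(L+\ln20)}+\sqrt{2h}.$$
Here $h=O(L)$, and $h=o(L)$ if $M\to\infty$.

Splitting at $h=1/2$ proves the first statement. For the second, pass to a subsequence on which $h$ tends to 0 or is bounded below. □

### 5.2 Ruling out smaller samples

We build distributions on which every balanced partition must leave many nearly overweight blocks uncut. We then make a random collection of these blocks overweight.

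*Proof of the lower bounds in Theorem 5.1.* Fix $\eta\in(0,1/4]$ and put
$$\rho=1-\frac av,\quad r=\Big\lceil\frac{\eta}{7\varepsilon}\Big\rceil,\quad K=1+\lfloor\eta\gamma vr\rfloor,\quad q=\lceil\eta v\rceil,\quad\zeta=\frac{(1+2\eta)\gamma}{1-1.05\,q/v}.$$
Then $q\le v/2$, $\zeta\le3.2\gamma<7\varepsilon$, and $7\varepsilon r\le0.6\le\rho$.

*The distributions.* We describe unnormalized weights as consecutive segments of a line. For $k=ir+j$ with $0\le j<r$, let $x_k=i\rho+7\varepsilon j$. For $0\le k\le vr+K-1$, let $[x_k,x_k+a]$ be a single *marked* value. Fill the spaces between marked values with finitely many values of weight at most $a/2$. Since $x_k\le k/r$, the total weight is
$$W_0=v+x_{K-1}\in[v,(1+\eta\gamma)v].$$

For $0\le k<(v-1)r+K$, *block* $k$ consists of all values from marked value $k$ through marked value $k+r$. Its weight is $\rho+a>1+\varepsilon-\gamma$. *Gap* $i$ consists of the values strictly between marked values $(i+1)r-1$ and $(i+1)r$. Its weight is
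$$u=\rho-7\varepsilon(r-1)-a\ge1-\eta-3\varepsilon\ge0.6.$$
Block $k$ contains exactly one gap, namely gap $\lfloor k/r\rfloor$. The number $N$ of gaps contained in blocks is $v+\lfloor(K-1)/r\rfloor\le1.025v$.

Let $A$ be a set of at most $q$ of these gaps. Multiply the weights in each gap of $A$ by $1+\zeta/u\le2$, and normalize to obtain $\mathscr D_A$. The total weight before normalizing is $W_A=W_0+|A|\zeta\ge v$, so every value has mass at most $a$. All the distributions $\mathscr D_A$ have the same support.

*What success implies.* By the choice of $\zeta$,
$$\rho+a+\zeta>1+\varepsilon+1.05(\eta\gamma+q\zeta/v)\ge(1+\varepsilon)W_A/v.\tag{9}$$
So no interval of a balanced partition has weight $\rho+a+\zeta$ or more.

Call a block *uncut* if it lies within one output interval. Let $U$ be the set of gaps that lie in uncut blocks; this set depends only on the output. Each of the $v-1$ cuts splits at most $r$ blocks, so at least $K$ blocks are uncut.

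Suppose the output is balanced for $\mathscr D_A$. By (9), no uncut block contains a gap of $A$. Two uncut blocks cannot share a gap either, since their union would lie in one interval and weigh at least $\rho+a+7\varepsilon$. Hence
$$|U|\ge K\qquad\text{and}\qquad U\cap A=\emptyset.\tag{10}$$

*Two experiments.* Take an algorithm that meets the guarantee with $s$ samples. Choose a uniform set $A$ of $q-1$ gaps and a uniform gap $i\notin A$. Put $A'=A\cup\{i\}$, and let $E$ be the event $U\cap A'=\{i\}$. Let $\pi$ and $\pi'$ be the probabilities of $E$ when the samples come from $\mathscr D_A$ and $\mathscr D_{A'}$, respectively.

In the first experiment, $i$ is independent of the output given $A$. So (10) gives
$$\pi\ge(1-\delta)K/N>K/(2v).$$
In the second, given $A'$, the gap $i$ is uniform in $A'$ and independent of the output. The event $|U\cap A'|=1$ is a failure by (10), so
$$\pi'\le\delta/q\le\delta/(\eta v).$$
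Write these bounds as $\pi>e^{-M'}$ and $\pi'\le e^{-L'}$, where $M'=\ln(2v/K)>0$ and $L'=L+\ln\eta$. Since $K\ge\max\{1,\eta^2\gamma v/(7\varepsilon)\}$, we have $M'\le M+\ln(14/\eta^2)$.

*Change of measure.* Let $\lambda>1$ and $W=W_A$. For a single sample,
$$\sum_y\mathscr D_A(y)^\lambda\mathscr D_{A'}(y)^{1-\lambda}=\Big(1+\frac\zeta W\Big)^{\lambda-1}\Big[1+\frac uW\Big(\big(1+\tfrac\zeta u\big)^{1-\lambda}-1\Big)\Big]\le\exp\frac{\lambda(\lambda-1)\zeta^2}{2uv}.$$
Here we used $1+t\le e^t$, the bound $W\ge v$, and the inequality $(1+t)^{1-\lambda}\le1-(\lambda-1)t+\lambda(\lambda-1)t^2/2$ for $t\ge0$.

Put $D=s\zeta^2/(2uv)$. Apply Hölder's inequality jointly over $A$, $i$, the samples and the algorithm's randomness. It gives $\pi\le(\pi')^{1-1/\lambda}e^{(\lambda-1)D}$, and hence $D\ge L'/\lambda-M'/(\lambda-1)$. If $L'>M'$, the choice $\lambda=\sqrt{L'}/(\sqrt{L'}-\sqrt{M'})$ yields
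$$s\ge\frac{2uv}{\zeta^2}\big(\sqrt{L'}-\sqrt{M'}\big)^2.\tag{11}$$

For part 1, take $\eta=1/4$. Then
$$L'-M'=\ln\frac K{8\delta}\ge\max\{\ln1.25,\;J-\ln896\}=\Omega(J).$$
Since $L'\le L$, we get $\sqrt{L'}-\sqrt{M'}=\Omega(J/\sqrt L)=\Omega(\Delta)$. So (11) gives $s=\Omega(v\Delta^2/\gamma^2)$.

For part 2, fix $\eta$. Then $L'-M'\ge J-O(1)$ and $\sqrt{L'}+\sqrt{M'}\le\sqrt L+\sqrt M+O(1)$. Hence $\sqrt{L'}-\sqrt{M'}\ge(1-o(1))\Delta$. Also $u\ge1-\eta-o(1)$ and $\zeta/\gamma\to(1+2\eta)/(1-1.05\eta)$. Substitute these into (11) and let $\eta\to0$. □

## 6 Results

We read off three cases of Theorem 5.1.

**Constant slack.** Take $\varepsilon=1/20$ and fix $a<1/20$. Then $s^*=\Theta(v\ln(v/\delta))$, with constants depending on $a$. The order of the sample size in [1] is therefore optimal for partitioning the line under its hypothesis.

**Polynomially small slack.** Fix $\delta$ and $0<\theta<1$. Let $\gamma=a_cv^{-\theta}$, with $v\to\infty$ and $\varepsilon\to0$. Then
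$$s^*\sim2\,(1-\sqrt\theta)^2\,\frac{v\ln v}{\gamma^2}.$$
The equal-block bound (2) is asymptotic to $2v\ln v/\gamma^2$. The gain here is a constant factor, equal to four when $\theta=1/4$.

**The critical window.** If $\varepsilon\le a<a_c$, then (2) does not apply. In this range $\gamma\le a_c/v$ and $M=\ln v$, so
$$s^*=\Theta\Big(\frac{v}{\gamma^2}\cdot\frac{\ln^2(1/\delta)}{\ln(v/\delta)}\Big).$$
For example, raise the atom bound of [1] from $1/(100v)$ to $1/(20v)$ and fix $\delta$. Then $\Theta(v^3/\ln v)$ samples are necessary and sufficient, against $O(v^3\ln v)$ from uniform estimation. For fixed $\delta$ and large $v$, the optimal sample in this window is smaller than the $\Theta(v/\gamma^2)$ samples needed to estimate the mass of even one such interval to within $\gamma$.

## 7 Conclusion

For $\varepsilon\le1/20$ and $\delta\le1/10$, we determined up to absolute constants the number of samples needed for a balanced partition under every bound on the atoms. Two calibrated scans and one splice attain this number, and it does not depend on the size of the dataset. Our leading constant requires $v\to\infty$, $\varepsilon\to0$ and $J\to\infty$. We have not determined it for fixed $\varepsilon$.
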